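\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Multi-Stage Adaptive Randomized Pivoting\\ on a Gaussian Sketch Is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-stage adaptive randomized pivoting (MSARP), proposed by Grigori and Xue, enlarges a set of selected columns without discarding any of them. With one column per stage, its known error bound after $d$ stages carries a factor $2^d$, although experiments show almost no loss against one-shot selection. We prove that MSARP is asymptotically optimal when its basis comes from a Gaussian sketch. For every matrix, the expected squared Frobenius error of projecting onto the first $d$ selected columns is at most $1+O(k/d)$ times the best rank-$k$ error once $d\gtrsim k\log\log k$. When $d\gg k\log k$, the factor is $1+(1+o(1))k/d$, and no column selection method has a better leading constant. The algorithm uses one matrix--vector product per column and never reads a column of the matrix. We also show that the theorem fails exponentially if exact singular vectors replace the sketch, and that on a randomly rotated basis MSARP has exactly the output distribution of one-shot pivoting.
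\end{abstract}

\section{Introduction}

A low-rank approximation of $A\in\R^{m\times n}$ is often most useful when it is built from columns of $A$. The column subset selection problem (CSSP) asks for a small index set $S$ such that, with $C=A(:,S)$, the error
\[
E(S)=\|A-CC^\dagger A\|_F^2
\]
is close to $\tau_k=\|A-\llbracket A\rrbracket_k\|_F^2$, the error of the rank-$k$ truncated SVD. When the indices stand for installed sensors or purchased labels, the selection must also be incremental: a larger budget should only add indices.

The best possible tradeoff between size and error is known. Volume sampling of $d\ge k$ columns has expected error at most $\frac{d+1}{d+1-k}\tau_k$ \cite{GS}, and no method can guarantee a factor below $1+k/d$ \cite{BDM,GS}. Volume sampling, however, fixes $d$ in advance. Randomly pivoted Cholesky (RPCholesky) is incremental and reaches a factor $1+\varepsilon$ with $k/\varepsilon+k\log(\|A\|_F^2/(\varepsilon\tau_k))$ columns \cite{CETW}; see \cite{Epperly} for a recent analysis. It needs the selected columns and all residual column norms.

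Other methods look only at a basis or a sketch of the row space. Adaptive randomized pivoting (ARP) \cite{CK} loses a factor $d+1$ against the error of the basis, and it is not incremental. Partial pivoting on a sketch \cite{DM} is incremental and fast, but its a priori bound in \cite{DM} is exponential. Grigori and Xue \cite{GX} made ARP incremental by conditioning a determinantal point process (DPP) on the earlier indices, and suggested extending the basis by Gaussian sketching. For their multi-stage ARP (MSARP) with $k_i$ columns at stage $i$, they obtain the factor $\prod_i(1+k_i)$, which is $2^d$ when every $k_i=1$. Their experiments show no such deterioration.

In this paper, we show that this fully incremental case, run on a Gaussian sketch, attains the optimal tradeoff asymptotically. For every matrix, its first $d$ indices $S_d$ satisfy
\[
\E\,E(S_d)\le\Bigl(1+(1+o(1))\frac kd\Bigr)\tau_k
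\qquad\text{as }\ \frac{d}{k\log(k+1)}\to\infty .
\]
The weaker factor $1+O(k/d)$ holds from $d\asymp k\log\log k$ onward. The algorithm is given neither $k$ nor $d$. To our knowledge, these are the first $(1+\varepsilon)$ guarantees for pivoted elimination on a sketch with only one vector per selected column.

The difficulty is that every sketch vector is reused at all later stages. The pivots are fitted to the sketch, which can then hide a large part of the true residual. We measure this effect exactly by running the algorithm in continuous time, where the unexplored part of the sketch remains conditionally Gaussian. We then show that the hidden part is exposed again at most stages.

Section~\ref{sec:connections} relates MSARP to Gaussian elimination, ARP and volume sampling. Section~\ref{sec:bounds} states the main theorem and discusses its sharpness. Section~\ref{sec:analysis} develops the continuous-time description, and Appendix~\ref{sec:proof} completes the proof.

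\section{MSARP and Related Algorithms}\label{sec:connections}

Throughout, $a_1,\dots,a_n$ are the columns of $A$ and $r$ is its rank. The matrix $K=A^TA$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, so $\tau_k=\sum_{i>k}\lambda_i$. We write $\mathbf e_j$ for a coordinate vector and $P_Z$ for the orthogonal projector onto a subspace $Z$.

\subsection{MSARP as Gaussian elimination}

MSARP takes a matrix $V$ with orthonormal columns and stage sizes $k_1,k_2,\dots$. Let $\mathcal V_i$ be the span of the first $k_1+\dots+k_i$ columns of $V$. During stage $i$, let $Z$ consist of the vectors of $\mathcal V_i$ that vanish at all indices selected so far. As long as $Z\ne\{0\}$, the algorithm selects $j$ with probability $\|P_Z\mathbf e_j\|^2/\dim Z$ and updates $Z$. With a single stage this is ARP, whose output has law $\mathrm{DPP}(VV^T)$, that is, $\Pp(S)=\det(V(S,:))^2$.

Take all $k_i=1$, and obtain $V$ by Gram--Schmidt from $Y=A^T\Omega$, where $\Omega=[\omega_1,\dots,\omega_r]$ is standard Gaussian. Then $Z$ is spanned by the next column of $Y$ after elimination. This gives Algorithm~\ref{alg:msarp}, whose first $d$ stages cost $d$ products with $A^T$ and $O(nd^2)$ further operations.

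\begin{algorithm}[H]
\caption{MSARP on a Gaussian sketch, one column per stage}\label{alg:msarp}
\begin{algorithmic}[1]
\Require A routine for $\omega\mapsto A^T\omega$
\Ensure Nested index sets $S_i=\{s_1,\dots,s_i\}$
\For{$i=1,2,\dots$}
\State Draw $\omega_i\sim N(0,I_m)$ and set $z_i\gets A^T\omega_i$
\For{$l=1,\dots,i-1$}
\State $z_i\gets z_i-\bigl(z_i(s_l)/z_l(s_l)\bigr)z_l$
\EndFor
\State If $z_i=0$, stop; otherwise draw $s_i=j$ with probability $z_i(j)^2/\|z_i\|^2$
\EndFor
\end{algorithmic}
\end{algorithm}

Write $E_i=E(S_i)$. We have $z_i=F_{i-1}^T\omega_i$, where $F_{i-1}=A-A(:,S_{i-1})W$ for a matrix $W$ determined by the earlier stages. In particular,
\begin{equation}\label{eq:F}
\|F_{i-1}\|_F^2\ge E_{i-1}\ge\tau_{i-1}.
\end{equation}
Thus $z_i\neq0$ almost surely for $i\le r$. The pivots are nonzero, so the selected columns are independent and $E_r=0$. We set $E_d=0$ for $d\ge r$, and assume $d<r$ in all proofs about Algorithm~\ref{alg:msarp}.

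\subsection{Connection between MSARP and ARP}

\begin{theorem}\label{thm:haar}
Let $V_0\in\R^{n\times d}$ have orthonormal columns, and let $O$ be a Haar-distributed $d\times d$ orthogonal matrix. For any stage sizes summing to $d$, the output of MSARP on $V_0O$ has law $\mathrm{DPP}(V_0V_0^T)$.
\end{theorem}

\begin{proof}
Let $N_l$ consist of the vectors in the range of $V_0$ that vanish at the first $l$ selected indices. We claim that, given these indices, the law of the family $(\mathcal V_i\cap N_l)_i$ is invariant under the orthogonal group of $N_l$. This holds for $l=0$.

Assume it for $l$. The current space $Z$ belongs to the family and has deterministic dimension. Hence the conditional mean of $P_Z/\dim Z$ is $P_{N_l}/\dim N_l$, and the next index has the same conditional law as in ARP. Suppose that it is $j$. The likelihood $\|P_Z\mathbf e_j\|^2/\dim Z$ is invariant under the orthogonal maps of $N_l$ that fix $P_{N_l}\mathbf e_j$. These maps form the orthogonal group of $N_{l+1}$, and they commute with intersection by $N_{l+1}$. This proves the claim for $l+1$.
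\end{proof}

This accounts for experiments with uniformly random singular vectors, such as the synthetic tests of \cite{GX}. Let $V$ contain the leading $d$ right singular vectors of such a matrix. Rotating them among themselves preserves the law of $A$, and changes neither $VV^T$ nor $A-AVV^T$. The interpolation error $\|A-A(:,S)V(S,:)^{-T}V^T\|_F$ depends only on these two matrices and on $S$. It therefore has the same distribution for MSARP and for ARP.

For a general matrix, the basis obtained from $A^T\Omega$ has no such symmetry, and a different argument is needed.

\subsection{Connection between MSARP and volume sampling}

Let $u_1,u_2,\dots$ be the Gram--Schmidt orthonormalization of $a_{s_1},a_{s_2},\dots$, and put
\[
\pi_i=u_i^Ta_{s_i},\qquad x_i=\Omega^Tu_i .
\]
Identify $\R^i$ with the first $i$ coordinates of $\R^r$. Let $c_i\in\R^i$ be a unit vector orthogonal to $x_1,\dots,x_{i-1}$; it is almost surely unique up to sign. Then $z_i=Yc_i/c_i(i)$. Set $\rho_i=\|Yc_i\|^2$. Since $\Omega c_i$ is orthogonal to $u_1,\dots,u_{i-1}$,
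\begin{equation}\label{eq:pivot}
a_{s_i}^T\Omega c_i=\pi_i\,x_i^Tc_i,\qquad \prod_{i\le d}\pi_i^2=\det K(S_d,S_d).
\end{equation}
For each \emph{fixed} index sequence, the $x_i$ are independent standard Gaussian vectors.

The next lemma uses the telescoping of pivots into a determinant, as in the analyses of adaptive sampling and RPCholesky in \cite{DV,Epperly,GX}.

\begin{lemma}\label{lem:identity}
Let $e_d$ be the $d$th elementary symmetric polynomial of the $\lambda_i$. For $1\le k\le p\le d<r$,
\[
\E\Bigl[\prod_{i\le p}\|z_i\|^2\prod_{p<i\le d}\rho_i\Bigr]=p!\,d!\,e_d\le p!\,d^k\,\tau_0\cdots\tau_{k-1}\,\tau_k^{d-k}.
\]
\end{lemma}

\begin{proof}
The product cancels the denominators of the sampling probabilities. By \eqref{eq:pivot}, a fixed index sequence contributes $\det K(S_d,S_d)$ times the Gaussian mean of
\[
\prod_{i\le p}\bigl(x_i^Tc_i/c_i(i)\bigr)^2\prod_{p<i\le d}(x_i^Tc_i)^2 .
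\]
Integrating $x_d,\dots,x_{p+1}$ in this order removes the second product. The first is the squared determinant of a $p\times p$ Gaussian matrix, with mean $p!$. The sum of $\det K(S_d,S_d)$ over sequences is $d!\,e_d$.

In a term $\lambda_{i_1}\cdots\lambda_{i_d}$ of $e_d$ with $i_1<\dots<i_d$, we have $i_l\ge l$. Hence $e_d\le\tau_0\cdots\tau_{k-1}\tau_k^{d-k}/(d-k)!$.
\end{proof}

If $\zeta$ is a convex combination of squared standard normal variables, then Jensen's inequality and $\E|g|^{-1/2}<2$ for $g\sim N(0,1)$ give
\begin{equation}\label{eq:negative}
\E\,\zeta^{-p}\le16^p\qquad(0\le p\le1/4).
\end{equation}

\begin{lemma}\label{lem:crude}
If $\max(2k,20)\le d<r$, then $\E E_d^2\le2^{16}d^6\tau_k^2$. Moreover, for $v>0$,
\begin{equation}\label{eq:rates}
\Pp\Bigl(\prod_{k<i\le d}\rho_i>e^v\tau_k^{d-k}\Bigr)\le d^{2k}e^{-v/2}+2^ke^{-v/8}.
\end{equation}
\end{lemma}

\begin{proof}
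Given the earlier stages, $\zeta_i=\|z_i\|^2/\|F_{i-1}\|_F^2$ satisfies \eqref{eq:negative}. Lemma~\ref{lem:identity} with $p=d$ and \eqref{eq:F} give
\[
\E\Bigl[E_d^{d-k}\prod_{i\le d}\zeta_i\Bigr]\le d^{d+k}\tau_k^{d-k}.
\]
With $\vartheta=2/(d-k)\le1/5$, H\"older's inequality yields
\[
\E E_d^2\le\bigl(d^{d+k}\tau_k^{d-k}\bigr)^{\vartheta}\Bigl(\E\prod_{i\le d}\zeta_i^{-\vartheta/(1-\vartheta)}\Bigr)^{1-\vartheta}\le d^6\tau_k^2\,16^{d\vartheta},
\]
and $d\vartheta\le4$.

Taking $p=k$ instead gives $\E[\prod_{i\le k}\zeta_i\prod_{k<i\le d}(\rho_i/\tau_k)]\le d^{2k}$. Also, \eqref{eq:negative} gives $\Pp(\prod_{i\le k}\zeta_i<e^{-v/2})\le2^ke^{-v/8}$. Markov's inequality now proves \eqref{eq:rates}.
\end{proof}

\section{Optimal Error Bounds for MSARP}\label{sec:bounds}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$, and for each $\gamma>0$ a constant $C_\gamma$, such that the following hold for Algorithm~\ref{alg:msarp}, every real matrix $A$ and every $k\ge1$.
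\begin{enumerate}
\item[(a)] If $d\ge C_0k\log\log(k+15)$, then
\[
\E\,\|A-A(:,S_d)A(:,S_d)^\dagger A\|_F^2\le\Bigl(1+C_0\frac kd\Bigr)\|A-\llbracket A\rrbracket_k\|_F^2 .
\]
\item[(b)] If $d\ge C_\gamma k\log(k+1)$, then
\[
\E\,\|A-A(:,S_d)A(:,S_d)^\dagger A\|_F^2\le\Bigl(1+(1+\gamma)\frac kd\Bigr)\|A-\llbracket A\rrbracket_k\|_F^2 .
\]
\end{enumerate}
\end{theorem}

Thus $O(k/\varepsilon+k\log\log(k+15))$ columns give a factor $1+\varepsilon$, whatever the dimensions and the spectrum of $A$. When $\varepsilon\log(k+1)\to0$, already $(1+o(1))k/\varepsilon$ columns suffice.

The algorithm sees $A$ only through independent samples from $N(0,K)$, and
\[
E(S)=\tr\bigl(K-K(:,S)K(S,S)^{-1}K(S,:)\bigr).
\]
The same bounds therefore hold for the trace error of the Nystr\"om approximation. In sensor placement, they say that one snapshot of a centered Gaussian field per sensor is enough to choose the locations, without knowing the covariance.

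The theorem concerns the orthogonal projection error, which is the error measured in the experiments of \cite{GX}, and stages of size one. The constants produced by the proof are very large. We do not know whether the factor $\log\log(k+15)$ in (a) can be removed.

\subsection{Sharpness}

The coefficient of $k/d$ in (b) cannot be taken below $1$ for any algorithm. We recall the known example \cite{BDM,GS}. Let $K$ be the direct sum of $k$ copies of $I_N+N\mathbf 1\mathbf 1^T$, so $\tau_k=k(N-1)$. If $S$ has $d_l$ indices in block $l$ and $d$ in total, then
\[
E(S)=\sum_{l\le k}(N-d_l)\Bigl(1+\frac1{d_l+1/N}\Bigr)\ge(N-d)\Bigl(k+\frac{k^2}{d+k/N}\Bigr).
\]
The right side divided by $\tau_k$ tends to $1+k/d$ as $N\to\infty$.

The sketch is also essential. Shah and Urschel \cite{SU} showed that randomized partial pivoting on a fixed matrix can have nearly exponential growth. An example in the same spirit shows that, with exact singular vectors, polynomial oversampling does not repair MSARP.

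\begin{proposition}
For all $d\ge k\ge1$ there is a matrix for which MSARP, run on the right singular vectors with stages of size one, satisfies $\E\,E(S_d)\ge1.05^k\,\tau_k/(16d)$.
\end{proposition}

\begin{proof}
Let $w\in\R^{k+1}$ be a unit vector with $w_l^2\propto2^{-l/10}$. Choose orthonormal $v_1,\dots,v_k$ such that $v_1,\dots,v_i$ span $\R^{i+1}\cap w^\perp$. Let $A_0$ have right singular vectors $v_1,\dots,v_k,w$, with $k$ distinct large singular values followed by $1$. Let $A$ be the direct sum of $A_0$ and a diagonal matrix with $d-k$ distinct entries in $(1,2)$. Then $\tau_k\le4d$, and the stages after the $k$th select the columns of the diagonal block.

Before stage $i\le k$, exactly one index $g\le i$ is unselected. The space $Z$ is spanned by $w_{i+1}\mathbf e_g-w_g\mathbf e_{i+1}$. Hence $g$ is selected with probability at least $1/3$ whenever $i+1-g\le10$. Each new unselected index thus survives the next ten stages with probability at most $(2/3)^{10}<0.02$. With probability at least $0.98^k$, the final one satisfies $g\ge k-9$, and then $w_g^2\le2^{1-k/10}$.

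The error is $1/((A_0^TA_0)^{-1})_{gg}$. This is at least $1/(2w_g^2)$ if the leading singular values are large enough. The claim follows from $0.98\cdot2^{1/10}>1.05$.
\end{proof}

\section{Analysis in Continuous Time}\label{sec:analysis}

During stage $i$, let index $j$ arrive at rate $(a_j^T\Omega c_i)^2$, and select the first index to arrive. This does not change the output of Algorithm~\ref{alg:msarp}. Let $0=t_0<t_1<\cdots$ be the selection times. Given $\Omega$ and the selected indices, the waiting times $\theta_i=t_i-t_{i-1}$ are independent exponential variables with rates $\rho_i$.

For $t\in[t_{i-1},t_i)$, let $b_j(t)$ be the component of $a_j$ orthogonal to the selected columns. Define
\[
G_t=\sum_jb_j(t)b_j(t)^T,\qquad
D_t=\sum_{l<i}\theta_lc_lc_l^T+(t-t_{i-1})c_ic_i^T,\qquad
\beta_t=c_i^TD_tc_i .
\]
Then $\tr G_t$ is the current error, and $\beta_t\le\tr D_t=t$. For $t\ge t_r$ we set $G_t=0$ and $\beta_t=t$. Each selection replaces $G$ by $(I-uu^T)G(I-uu^T)$ for a unit vector $u$. Hence the ordered eigenvalues of $G_t$ are nonincreasing in time, and those beyond the $k$th sum to at most $\tau_k$.

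\subsection{The conditional law of the sketch}

Let $\mathcal F_t$ record the selection times, the selected indices and their vectors $x_l$, up to time $t$. We use a standard fact about point processes \cite{Bremaud}: on passing to a smaller filtration to which the process is adapted, its intensity is replaced by its conditional expectation.

\begin{lemma}\label{lem:posterior}
The $\mathcal F_t$-intensity of selecting $j$ is at least $b_j^T(I+2\beta_tG_t)^{-1}b_j$. Consequently, $\tr G_t$ has drift at most
\begin{equation}\label{eq:drift}
-\frac{y^2}{k+2\beta_ty},\qquad y=(\tr G_t-\tau_k)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that stage $i$ is running. By \eqref{eq:pivot}, the likelihood of the indices and times observed up to $t$, given $\Omega$, is
\begin{equation}\label{eq:likelihood}
\prod_{l<i}\pi_l^2(x_l^Tc_l)^2\;\exp\bigl(-\tr(A^T\Omega D_t\Omega^TA)\bigr).
\end{equation}
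Write $\Omega=\sum_{l<i}u_lx_l^T+U_\perp\Xi$, where the columns of $U_\perp$ complete the $u_l$ to an orthonormal basis. The product in \eqref{eq:likelihood} and the matrix $D_t$ do not depend on $\Xi$. The exponent is quadratic in $\Xi$. Given $\mathcal F_t$, the matrix $\Xi$ is therefore Gaussian, with some mean and with covariance
\[
\bigl(I+2D_t\otimes U_\perp^TG_tU_\perp\bigr)^{-1}.
\]
The intensity is the conditional second moment of $a_j^T\Omega c_i=b_j^TU_\perp\Xi c_i$, so it is at least the conditional variance. For $\lambda\ge0$, Jensen's inequality gives $c_i^T(I+2\lambda D_t)^{-1}c_i\ge(1+2\lambda\beta_t)^{-1}$. Applying this in an eigenbasis of $G_t$ proves the first claim.

Selecting $j$ lowers the trace by $u^TGu$, where $u=b_j/\|b_j\|$. Chebyshev's inequality for oppositely monotone functions gives
\[
(u^TGu)\,\bigl(u^T(I+2\beta G)^{-1}u\bigr)\ge u^TG(I+2\beta G)^{-1}u .
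\]
Multiplying by $\|b_j\|^2$ and summing shows that the trace decreases at rate at least $\tr G^2(I+2\beta G)^{-1}$. The top $k$ eigenvalues of $G$ sum to at least $y$, and $\lambda^2/(1+2\beta\lambda)$ is increasing and convex. This gives \eqref{eq:drift}.
\end{proof}

If $\beta_t$ were zero, \eqref{eq:drift} would be a continuous version of the RPCholesky trace recursion in \cite{CETW}. The quantity $\beta_t$ is the price of reusing the sketch: it measures the overlap of $c_i$ with the combinations of sketch vectors used so far.

\subsection{Comparison with a decoupled process}

The trivial bound $\beta_t\le t$ is too weak for \eqref{eq:drift}. It does, however, allow us to separate the indices from the sketch. Put
\[
h_j(t)=b_j^T(I+2tG_t)^{-1}b_j,\qquad h(t)=\sum_jh_j(t)=\tr G_t(I+2tG_t)^{-1}.
\]
The function $h$ is nonincreasing. Define a probability law $\Qq$ for $(s_i,t_i,x_i)_{i\le d}$ from two \emph{independent} parts:
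\begin{itemize}
\item the indices and times form the jump process in which $j$ is selected at rate $h_j(t)$;
\item given $x_1,\dots,x_{i-1}$, the vector $x_i$ has density $(x_i^Tc_i)^2$ with respect to the standard Gaussian measure.
\end{itemize}
All $d$ jumps occur, since $\int^\infty\lambda/(1+2t\lambda)\dd t=\infty$ for $\lambda>0$.

\begin{lemma}\label{lem:comparison}
Let $\mathcal E=\{\int_0^{t_d}h(t)\dd t\le2d\}$. Then $\Pp(\mathcal E^c)\le(2/e)^d$. Every event $\mathcal B$ determined by $(s_i,t_i,x_i)_{i\le d}$ satisfies
\[
\Pp(\mathcal B\cap\mathcal E)\le e^{6d}\,\Qq(\mathcal B).
\]
\end{lemma}

\begin{proof}
Let $N_t$ count the selections, and let $\Lambda_t$ be its $\mathcal F_t$-compensator. Then $2^{-N_t}e^{\Lambda_t/2}$ is a nonnegative local martingale, so $\E e^{\Lambda_{t_d}/2}\le2^d$. Lemma~\ref{lem:posterior} gives $\Lambda_{t_d}\ge\int_0^{t_d}h$. Markov's inequality proves the first claim.

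Selecting $j$ multiplies $\det(I+vG)$, for any $v\ge0$, by
\begin{equation}\label{eq:detjump}
b_j^T(I+vG)^{-1}b_j/\|b_j\|^2 .
\end{equation}
Thus $\log\det(I+2tG_t)$ starts at zero, has derivative $2h$ between selections, and jumps by $\log(h_{s_i}(t_i-)/\pi_i^2)$ at $t_i$. It is nonnegative at $t_d$, so
\[
\prod_{i\le d}\pi_i^2\le e^{2\int_0^{t_d}h}\prod_{i\le d}h_{s_i}(t_i-).
\]
Take densities with respect to counting measure for the indices, Lebesgue measure for the times, and Gaussian measure for the $x_i$. Dropping the exponential in \eqref{eq:likelihood} bounds the density of $\Pp$ by $\prod_i\pi_i^2(x_i^Tc_i)^2$. The density of $\Qq$ is
\[
e^{-\int_0^{t_d}h}\prod_{i\le d}h_{s_i}(t_i-)(x_i^Tc_i)^2 .
\]
Their ratio is at most $e^{3\int_0^{t_d}h}$, which is at most $e^{6d}$ on $\mathcal E$.
\end{proof}

The factor $e^{6d}$ does not depend on $A$. An event of $\Qq$-probability at most $e^{-7d}$ is therefore exponentially unlikely for MSARP on every matrix. In the appendix we use this to show that $\beta_t\ll t$ during most stages, and that those stages last long enough for \eqref{eq:drift} to give Theorem~\ref{thm:main}.

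\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\tau=\tau_k>0$, $i_0=\max(2k,20)$ and $w=\lceil\sqrt d\,\rceil$. By enlarging $C_0$ and $C_\gamma$, we may assume that $d/k$ exceeds any fixed constant. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(d^{-10})$. Implied constants and $o(1)$ terms may depend on the fixed parameters below, but never on $A$ or $k$.

We will repeatedly use the following union bound. If each of at most $d$ successive events has conditional probability at most $p\le1$, then at least $v$ of them occur with probability at most $2^dp^v$.

\subsection{Most stages have small overlap and are not short}

\begin{lemma}\label{lem:overlap}
For each $\delta\in(0,1)$ there is $\mu\in(0,1/10)$ such that w.h.p.\ all but at most $\delta d$ stages $l\in(w,d]$ satisfy
\begin{equation}\label{eq:overlap}
\beta_t\le d^{-2\mu}t_{l-w}+(t-t_{l-w})\qquad(t_{l-1}\le t<t_l).
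\end{equation}
\end{lemma}

\begin{proof}
Put $B_l=D_{t_{l-w}}$. It suffices to show that $c_l^TB_lc_l\le d^{-2\mu}\tr B_l$ for all but $\delta d$ stages. We work under $\Qq$ and condition on the indices and times, which are independent of the $x_i$.

For $i\le l$, let $P_{i,l}$ project onto $\R^l\cap\{x_1,\dots,x_{i-1}\}^\perp$. It has rank $l-i+1$, and $P_{l,l}=c_lc_l^T$. For $l-w<i<l$, let $\Sigma_{i,l}$ be $P_{i,l}B_lP_{i,l}$ normalized to have trace one; if this matrix vanishes, normalize $P_{i,l}$ instead. The matrix $\Sigma_{i,l}$ is determined by $x_1,\dots,x_{i-1}$. Passing from $P_{i,l}$ to $P_{i+1,l}$ removes the direction $P_{i,l}x_i$. Hence
\[
\tr(B_lP_{i+1,l})=(1-\phi_{i,l})\tr(B_lP_{i,l}),\qquad
\phi_{i,l}=\frac{x_i^T\Sigma_{i,l}x_i}{\|P_{i,l}x_i\|^2},
\]
and therefore
\begin{equation}\label{eq:product}
c_l^TB_lc_l\le\exp\Bigl(-\sum_{l-w<i<l}\phi_{i,l}\Bigr)\tr B_l .
\end{equation}

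Fix a set $J\subseteq(w,d]$ of at least $\delta d$ stages, and put
\[
M_i=\sum_{l\in J:\ i<l<i+w}\frac{\Sigma_{i,l}}{l-i+1},\qquad H=\sum_{v=2}^w\frac1v\ge\frac14\log d .
\]
The traces of the $M_i$ are deterministic, are at most $H$, and sum to $|J|H$. So at least $\delta d/2$ of them are at least $\delta H/2$.

Let $\xi\in(0,1)$ be small. Say that $i$ \emph{fails} if
\[
x_i^TM_ix_i<\xi\tr M_i\qquad\text{or}\qquad\max_{i\le l\le d}\frac{\|P_{i,l}x_i\|^2}{l-i+1}>\frac1\xi .
\]
Condition on $x_1,\dots,x_{i-1}$, and suppose first that $x_i$ is standard Gaussian. The first event has probability at most $2\xi^{1/4}$ by \eqref{eq:negative}. The projectors $P_{i,l}$ increase with $l$, so the ratios in the second event are running averages of independent $\chi_1^2$ variables. The maximal inequality for reverse martingales bounds its probability by $\xi$. The density $(x_i^Tc_i)^2$ has second moment $3$. By Cauchy--Schwarz, the conditional $\Qq$-probability of failure is thus at most $3\xi^{1/8}$.

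Choose $\xi=\xi(\delta)$ so that $4^d(3\xi^{1/8})^{\delta d/4}\le e^{-7d}$. Outside an event of $\Qq$-probability at most $e^{-7d}$, every $J$ then has fewer than $\delta d/4$ failures. An index $i$ that does not fail satisfies $\sum_{l\in J}\phi_{i,l}\ge\xi^2\tr M_i$, where undefined terms are zero. Hence
\[
\sum_{l\in J}\sum_i\phi_{i,l}\ge\frac{\delta d}4\cdot\xi^2\cdot\frac{\delta H}2 .
\]
So every such $J$ contains a stage with $\sum_i\phi_{i,l}\ge2\mu\log d$, where $\mu=\xi^2\delta^2/64$. The stages violating this inequality therefore number fewer than $\delta d$. Now apply \eqref{eq:product} and Lemma~\ref{lem:comparison}.
\end{proof}

\begin{lemma}\label{lem:short}
For each $\alpha\in(0,1/4]$ there is $\eta\in(0,1)$ such that w.h.p.\ all but at most $\alpha d/8$ stages $i\le d$ satisfy
\begin{equation}\label{eq:long}
\theta_i\ge\frac{\eta}{h(t_{i-1})}\ge\frac{\eta\,t_{i-1}}{2d}.
\end{equation}
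\end{lemma}

\begin{proof}
Since $h$ is nonincreasing, the first inequality fails with conditional $\Qq$-probability at most $\eta$. Choose $\eta$ with $2^d\eta^{\alpha d/8}\le e^{-7d}$, and use Lemma~\ref{lem:comparison}. On $\mathcal E$, we have $t_{i-1}h(t_{i-1})\le\int_0^{t_{i-1}}h\le2d$, which is the second inequality.
\end{proof}

\subsection{A clock that measures progress}

Fix $\alpha\in(0,1/4]$ and $\delta\in(0,\alpha/8]$. Take $\eta=\eta(\alpha)$ and $\mu=\mu(\delta)$ from the two lemmas above. Put $d'=\lfloor(1-\alpha)d\rfloor$ and
\[
\kappa(t)=\int_{t_{i_0}}^t\min\bigl(\tau,\;d^{1-\mu}/\beta_v\bigr)\dd v .
\]

\begin{lemma}\label{lem:clock}
Fix $\kappa_0\in(0,1]$. If $\kappa(t_d)\ge\kappa_0d$ w.h.p., then
\[
\E E_d\le\tau+(1+o(1))\frac{k\tau}{\kappa_0d}.
\]
\end{lemma}

\begin{proof}
The process $\kappa$ is adapted, continuous and strictly increasing. It is unbounded because $\beta_t\le t$. Let $\sigma_v$ be its inverse, and put $y(v)=\E\tr G_{\sigma_v}-\tau$. Here the algorithm is allowed to continue beyond stage $d$. The function
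\[
f(y)=\frac{y_+^2}{k\tau+2d^{1-\mu}y_+}
\]
is convex. By \eqref{eq:drift}, the drift of $\tr G_t$ is at most $-f(\tr G_t-\tau)\kappa'(t)$. Optional stopping and Jensen's inequality give $y(v')-y(v)\le-\int_v^{v'}f(y(u))\dd u$ for $v<v'$. As long as $y(v)>0$, integrating $1/f$ yields
\[
\frac{k\tau}{y(v)}+2d^{1-\mu}\log\frac{y(0)}{y(v)}\ge v .
\]
Lemma~\ref{lem:crude} gives $y(0)\le2^8d^3\tau$. At $v=\kappa_0d$, either $y(v)\le\tau/d^2$ or the logarithmic term is $o(d)$. In both cases, $y(v)\le(1+o(1))k\tau/(\kappa_0d)$.

On the event $\kappa(t_d)\ge v$, we have $E_d\le\tr G_{\sigma_v}$. By Cauchy--Schwarz and Lemma~\ref{lem:crude}, the complement contributes $O(d^3\tau\cdot d^{-5})=o(\tau/d)$ to $\E E_d$.
\end{proof}

\begin{lemma}\label{lem:late}
W.h.p., if $\tau t_{d'}\ge d^{1-\mu}$, then $\kappa(t_d)\ge\min(d,\ \alpha\eta\,\tau t_{d'}/4)$.
\end{lemma}

\begin{proof}
For $t\ge t_{d'}$ we have $\kappa'(t)\ge d^{1-\mu}/t$. If $\log(t_d/t_{d'})\ge d^\mu$, this already gives $\kappa(t_d)\ge d$.

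Otherwise, the sum of $\log(t_{i-1}/t_{i-w})$ over $i\in(d'+w,d]$ is at most $wd^\mu$. So all but $wd^{3\mu}=o(d)$ of these stages satisfy $t_{i-1}-t_{i-w}\le d^{-2\mu}t_{i-1}$. W.h.p., at least $\alpha d/2$ of them satisfy this together with \eqref{eq:overlap} and \eqref{eq:long}.

During the first $\eta t_{i-1}/(2d)$ time units of such a stage, $\beta_t\le3d^{-2\mu}t_{i-1}$. The stage therefore adds at least
\[
\min\Bigl(\frac{\eta\tau t_{d'}}{2d},\ \frac{\eta d^\mu}{6}\Bigr)
\]
to $\kappa$. Summing proves the claim for large $d$.
\end{proof}

\subsection{Proof of part (a)}

Take $\alpha=1/4$, $\delta=1/32$ and $q=\lfloor d/6\rfloor$. We first show that $h(t_{3q})=O(\tau)$ w.h.p. Put $v=k/\tau$ and
\[
\Phi(t)=\log\det\bigl(I+vG_t(I+2tG_t)^{-1}\bigr)=\log\frac{\det(I+(v+2t)G_t)}{\det(I+2tG_t)}.
\]
This function is nonnegative and nonincreasing. Write $\Phi_i=\Phi(t_i-)$ and $g_i=\log(1+h(t_i-)/\tau)$. Applying concavity to the top $k$ eigenvalues and $\log(1+x)\le x$ to the others gives
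\begin{equation}\label{eq:phi}
\Phi_i\le kg_i+k .
\end{equation}

Let $\Delta_i=\Phi(t_i)-\Phi(t_i-)\le0$. Under $\Qq$, condition on the past and on $t_i$. By \eqref{eq:detjump}, the conditional mean of $e^{\Delta_i}$ is
\[
\frac{\tr G(I+(v+2t_i)G)^{-1}}{h(t_i-)}\le\frac{k/v+\tau}{h(t_i-)}=\frac{2\tau}{h(t_i-)},\qquad G=G_{t_i-}.
\]
Hence $\psi_i=\bigl(\Delta_i+\log(h(t_i-)/(2\tau))\bigr)_+$ has conditional exponential moment at most $2$. It follows that $\Qq(\sum_{i\le d}\psi_i>8d)\le e^{-7d}$. By Lemma~\ref{lem:comparison}, $\sum_{i\le d}\psi_i\le8d$ w.h.p.

Using $\Delta_i\le0$, the inequality $1+x\le3\max(1,x/2)$, and then \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:recursion}
\Phi_{i+1}\le\Phi_i-g_i+2+\psi_i\le(1-1/k)\Phi_i+3+\psi_i .
\end{equation}
By Lemma~\ref{lem:crude}, $E_q\le d^8\tau$ w.h.p. Then \eqref{eq:phi} gives $\Phi_{q+1}\le9k\log d$. The hypothesis of (a) ensures $e^{-q/k}\log k\le1$, so
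\[
ke^{-q/k}\log d\le k+k\log(d/k)\le d .
\]
Iterating \eqref{eq:recursion} over $q$ stages now gives $\Phi_{2q+1}\le18d$. Next, sum the first inequality of \eqref{eq:recursion} over $2q<i\le3q$. Since $g_i$ is nonincreasing, $qg_{3q}\le26d+2q$. Thus $h(t_{3q})=O(\tau)$.

By Lemma~\ref{lem:short}, at least half of the stages in $(3q,4q]$ then last at least a constant times $1/\tau$. Since $4q\le d'$, w.h.p.\ $\tau t_{d'}\ge c\,d$ for an absolute constant $c>0$. Lemma~\ref{lem:late} gives $\kappa(t_d)\ge\kappa_0d$ for an absolute constant $\kappa_0>0$, and Lemma~\ref{lem:clock} proves (a). \qed

\subsection{Proof of part (b)}

Choose $\alpha\in(0,1/10)$ with $(1-6\alpha)^{-1}<1+\gamma$. Put $L=4/(\alpha\eta)$, which depends only on $\alpha$. Then choose $\delta\in(0,\alpha/8]$ so small that
\begin{equation}\label{eq:delta}
\delta+2\delta\log(L/\alpha)\le\alpha,\qquad2\delta\log\bigl(e/(2\delta)\bigr)\le\alpha^2/2 .
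\end{equation}
By Lemma~\ref{lem:clock}, it suffices to show that $\kappa(t_d)\ge(1-6\alpha)d$ w.h.p.

Let $\mathcal I=\{k+1,\dots,d'\}$, so $|\mathcal I|\ge(1-2\alpha)d$. For large $C_\gamma$ we have $d^{2k}\le e^{\delta d/4}$. Thus \eqref{eq:rates}, applied with $d'$ in place of $d$, shows that w.h.p.
\begin{equation}\label{eq:geomean}
\prod_{i\in\mathcal I}(\rho_i/\tau)\le e^{\delta d}.
\end{equation}
Condition on a sketch and indices satisfying \eqref{eq:geomean}. The $\theta_i$ are then independent exponential variables with rates $\rho_i$.

For $J\subseteq\mathcal I$ with $|J|\le2\delta d$, put
\[
T_J=\tau\sum_{i\in\mathcal I\setminus J}\theta_i+\frac{\alpha\tau}L\sum_{i\in J}\theta_i .
\]
The weighted arithmetic--geometric mean inequality gives, for $y>0$,
\[
1+\alpha y\ge(1-\alpha)^{-(1-\alpha)}y^\alpha\ge e^{\alpha(1-\alpha)}y^\alpha .
\]
Apply this to each factor of the Laplace transform of $T_J$. By \eqref{eq:geomean} and \eqref{eq:delta},
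\[
\E e^{-\alpha T_J}\le\exp\Bigl(\alpha\bigl[\delta d+2\delta d\log(L/\alpha)-(1-\alpha)|\mathcal I|\bigr]\Bigr)\le e^{-\alpha(1-4\alpha)d}.
\]
So $T_J<(1-5\alpha)d$ has conditional probability at most $e^{-\alpha^2d}$. By \eqref{eq:delta}, there are at most $e^{\alpha^2d/2}$ choices of $J$. Hence, w.h.p.,
\begin{equation}\label{eq:allJ}
T_J\ge(1-5\alpha)d\qquad\text{for all }J\subseteq\mathcal I\text{ with }|J|\le2\delta d .
\end{equation}

If $\tau t_{d'}\ge Ld$, then Lemma~\ref{lem:late} gives $\kappa(t_d)\ge d$. Suppose instead that $\tau t_{d'}<Ld$. Let $J$ consist of the stages $i\in\mathcal I$ for which at least one of the following holds:
\[
i\le\max(i_0,w),\qquad\text{\eqref{eq:overlap} fails},\qquad t_i-t_{i-w}>d^{-2\mu}t_{d'}.
\]
Since $\sum_{w<i\le d'}(t_i-t_{i-w})\le wt_{d'}$, Lemma~\ref{lem:overlap} shows that w.h.p.
\[
|J|\le\max(i_0,w)+\delta d+wd^{2\mu}\le2\delta d .
\]
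Throughout every stage in $\mathcal I\setminus J$, we have $\beta_t\le2Ld^{1-2\mu}/\tau\le d^{1-\mu}/\tau$, and so $\kappa'=\tau$. By \eqref{eq:allJ},
\[
\kappa(t_d)\ge\tau\sum_{i\in\mathcal I\setminus J}\theta_i\ge(1-5\alpha)d-\frac{\alpha\tau t_{d'}}L\ge(1-6\alpha)d .
\]
This proves (b). \qed

\end{document}
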